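# Fully Parameter-Free Streaming PCA: The Matrix Bernstein Rate with Self-Calibrated Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming principal component analysis (PCA) aims to match the accuracy of batch PCA in one pass and with memory linear in the dimension. Oja's algorithm nearly does so, but its step sizes must be set from the eigengap, the variance and a bound on the data. We give a one-pass method that needs none of these quantities, nor any range for them. At constant confidence, it uses $O(d)$ memory and $O(d)$ time per sample. For bounded data, (i) it attains the matrix Bernstein guarantee of batch PCA up to an absolute constant, for every sample size and for all gaps simultaneously, and (ii) its leading error term is dimension-free. Finally, a variant with $O(d\log d)$ memory attains the minimax rate assuming only a finite fourth moment.

## 1 Introduction

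Estimating the top eigenvector of $\Sigma=\mathbb E[xx^\top]$ from independent samples is a basic task of unsupervised learning. In high dimension the empirical covariance is too large to store. The standard alternative is Oja's algorithm (Oja, 1982), which repeats the update $w\leftarrow w+\eta_tx_tx_t^\top w$ and normalizes.

Its accuracy rests on the step sizes. Jain et al. (2016) nearly matched the batch guarantee with steps computed from the eigengap, the variance and an almost sure bound. Later work treats several components and dispenses with the assumption of a gap (Shamir, 2016; Allen-Zhu and Li, 2017; Huang et al., 2021; Gu et al., 2026). The steps still have to be matched to the problem.

Several works try to reduce this dependence. Henriksen and Ward (2019) propose adaptive steps and evaluate them empirically. Tripuraneni et al. (2018) and Pham et al. (2026) study averaging as a way around the unknown gap. However, no schedule fixed in advance, averaged or not, can handle an unknown *scale*: if the data are multiplied by a small enough constant, the iterates barely move. Running many schedules in parallel multiplies the memory and requires a range to search. This leaves the following question.

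> Can a one-pass algorithm with linear memory and no knowledge of the distribution match the matrix Bernstein guarantee of batch PCA?

We answer it affirmatively. Our contributions, summarized in Table 1, are as follows.

- We show that a single *admissible scale* determines every step size and clipping level, and that such a scale can be measured in linear memory (Section 3).
- We obtain a fully parameter-free method that matches the batch guarantee up to an absolute constant (Theorem 1 and Corollary 1). To our knowledge it is the first. The variance term of its sample threshold is smaller by a factor $\log d$ than that of the *tuned* method of Jain et al. (2016).
- We show that the leading error term of the same method is dimension-free (Theorem 2).
- For heavy-tailed data, we remove all dependence on the size of the samples, at the cost of a factor $\log d$ in memory (Theorem 3). The resulting rate is minimax optimal (Proposition 1).

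**Table 1.** Bounds on the sine of the angle to the top eigenvector, at constant confidence and up to absolute constants. Here $\Delta$ is the eigengap, $M$ bounds $\|x\|^2$, and $V,W,\varepsilon$ are defined in Section 2. In the second row, $n_0\asymp W\log^2d/\Delta^2+M\log d/\Delta$.

| Reference | Must know | Memory | Error |
|---|---|---|---|
| Batch PCA, via Tropp (2012) | nothing | $d^2$ | $\frac1\Delta\big(\sqrt{V\log d/n}+M\log d/n\big)$ |
| Jain et al. (2016) | $\Delta,W,M$ | $d$ | $\frac1\Delta\sqrt{V\log d/n}+(n_0/n)^{\log d}$ |
| **Ours [Corollary 1]** | nothing | $d$ | $\frac1\Delta\big(\sqrt{V\log d/n}+M\log d/n\big)$ |
| **Ours [Theorem 2]** | nothing | $d$ | $\frac1\Delta\big(\sqrt{V/n}+M\log d/n\big)+e^{-c\Delta/\varepsilon}$ |
| **Ours [Theorem 3]** | nothing | $d\log d$ | $\frac1\Delta\sqrt{W\log d/n}$, for unbounded data |

**Organization.** Section 2 gives the setup and Section 3 the framework. Sections 4 and 5 state the guarantees, and Section 6 concludes. The proofs are in the appendices.

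## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $w^*$ for the conjugate transpose. The symbol $\lesssim$ hides absolute constants only. Memory and time are counted in real numbers and elementary operations on them.

### 2.1 Problem Setup

We observe independent copies $x_1,\dots,x_n$ of a random vector $x\in\mathbb R^d$, with $d\ge2$.

**Assumption 1.** $\mathbb E\|x\|^4<\infty$.

Write $xx^\top=\rho\Pi$, where $\rho=\|x\|^2$ and $\Pi$ is the projector onto the span of $x$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $\Delta=\lambda_1-\lambda_2$. The variance parameters are
$$W=\|\mathbb E[\rho^2\Pi]\|,\qquad V=\|\mathbb E[(xx^\top-\Sigma)^2]\|.$$
They satisfy $\max\{V,\lambda_1^2\}\le W\le V+\lambda_1^2$. If $\rho\le M$ almost surely, then also $W\le M\lambda_1$.

For a confidence level $\delta\in(0,1)$, put $\ell=\log(25/\delta)$, $L=\ell+\log d$ and $R=\lceil\ell/\log2\rceil$. Define
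$$Q=\inf\{\kappa\ge0:\Pr[\rho>\kappa]\le L/n\},\qquad \varepsilon=\sqrt{\frac{WL}{n}}+\frac{QL}{n}.$$

We measure the error of a unit vector by its residual
$$\mathrm{Res}(w)=\|(\lambda_1I-\Sigma)w\|.$$
Let $P_\gamma$ project onto the eigenvectors of $\Sigma$ with eigenvalue at most $\lambda_1-\gamma$. The residual controls the usual error measures:
$$\lambda_1-w^\top\Sigma w\le\mathrm{Res}(w),\qquad \|P_\gamma w\|\le\mathrm{Res}(w)/\gamma\quad\text{for all }\gamma>0.$$
For $\gamma=\Delta$, the quantity $\|P_\gamma w\|$ is the sine of the angle to the top eigenvector.

The top eigenvector of the empirical covariance $\widehat\Sigma$ has residual at most $2\|\widehat\Sigma-\Sigma\|$. When $\rho\le M$, the matrix Bernstein inequality (Tropp, 2012) bounds this, with probability $1-\delta$, by a constant times
$$\sqrt{VL/n}+ML/n.\tag{1}$$
This is our benchmark.

### 2.2 Definition of Parameter-Freeness

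We use the terminology of Zhao et al. (2026): a method is *fully parameter-free* if its guarantee requires no relation between its inputs and the unknown problem. Our methods take only $n$ and $\delta$.

## 3 Our Calibration Framework

**Framework Overview.** We cut the stream into blocks of length $m=2\lfloor n/12\rfloor$ and proceed in three stages.

1. *Calibrate:* find an admissible scale $\tau$.
2. *Search:* use steps of order $1/\tau$ to find a vector with a nearly maximal Rayleigh quotient.
3. *Polish:* use steps of order $1/(\tau L)$, with averaging, to make the residual small.

### 3.1 General Idea of Admissible Scales

For a level $\kappa>0$, define
$$A^\kappa=\min\{\rho,\kappa\}\Pi,\qquad \Sigma_\kappa=\mathbb E A^\kappa,\qquad \phi(\kappa)=\big\|\mathbb E[\min\{\rho/\kappa,1\}^2\Pi]\big\|.$$
Note that $\kappa^2\phi(\kappa)\le W$.

**Definition 1.** A scale $\tau>0$ is *admissible* if $\phi(\tau)\le200L/m$.

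This is a population version of the equation that Ke et al. (2019) use to tune an offline truncated covariance estimator.

**An Intuitive Example.** If $W$ were known, we could take $\tau_\star=\sqrt{Wm/L}$, which is admissible. But no finite sample certifies an upper bound on $W$, since an event of probability $n^{-2}$ may dominate it. Fortunately such an event needs no treatment. If it moves $\Sigma$ noticeably, it enlarges the target rate by even more. The next lemma makes this precise.

**Lemma 1.** *For every $\tau>0$, we have $\|\Sigma-\Sigma_\tau\|\le\sqrt{W\phi(\tau)}$.*

Thus clipping at any admissible scale costs $O(\sqrt{WL/m})$, even when $\tau$ is far below $\tau_\star$. The later stages add an error $O(\tau L/m)$. It remains to find an admissible scale that is not too large.

### 3.2 Measuring a Scale in Linear Memory

The quantity $\phi(\kappa)$ is the norm of a matrix that we cannot store. We read it from the growth of an unnormalized Oja iterate, a statistic also used by Price and Xun (2024).

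To lower bound the growth, we randomize the step. Buzaglo et al. (2026) introduced a single random step size for online PCA and analyzed it through complex step sizes. We run the iteration with a complex step, so that the multivariate Golden–Thompson inequality of Sutter et al. (2017) applies directly.

**Algorithm 1: Flow.** The input is one block and a weight function $y:[0,\infty)\to[0,1]$.

1. Draw $\theta$ with density $p(\theta)=\frac\pi2(\cosh(\pi\theta)+1)^{-1}$. Draw $u_0$ uniformly from the unit sphere of $\mathbb C^d$.
2. For $t=1,\dots,m$, set $u_t=u_{t-1}+\big(e^{(1+i\theta)y(\rho_t)}-1\big)\Pi_tu_{t-1}$.
3. Return the growth $G=\log\|u_m\|$. Also return the direction $w_t=u_t/\|u_t\|$ at a uniform time $t\in\{0,\dots,m-1\}$, drawn in advance.

Write $\mathbb E_{\rm s}$ for expectation over the seed $(\theta,u_0)$ with the data fixed.

**Lemma 2.** *Let $Y=y(\rho)\Pi$, $H=\mathbb EY$, $h=\|H\|$ and $\omega=\|\mathbb EY^2\|$. Let $D=\sum_{t=0}^{m-1}(h-w_t^*Hw_t)$. Then $G\ge0$, and:*

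*(a) $\Pr[G>mh+\frac52m\omega+L]\le e^{-2L}$.*

*(b) With probability at least $1-2e^{-L}$ over the data, both $\mathbb E_{\rm s}D$ and $\mathbb E_{\rm s}(mh-G)_+$ are at most $3(m\omega+L)$.*

Let $\mathrm{Probe}(\kappa)$ be the largest growth among $R$ independent copies of Flow, run on the same block with $y(\rho)=\frac1{12}\min\{\rho/\kappa,1\}^2$.

**Lemma 3.** *For fixed $\kappa>0$,*
$$\frac{m\phi(\kappa)}{24}-6L\ \le\ \mathrm{Probe}(\kappa)\ \le\ \frac{m\phi(\kappa)}{6}+L.$$
*The left inequality fails with probability at most $3e^{-\ell}$, and the right one with probability at most $e^{-L}$.*

## 4 Parameter-Free Streaming PCA

We call our method SCOP (Self-Calibrated Oja with Polishing). Steps 1 and 2 calibrate. Steps 3 and 4 draw random iterates and validate them, as in the two-phase scheme of Ghadimi and Lan (2013). Step 5 applies iterate averaging (Polyak and Juditsky, 1992) to a shifted linear recursion. We have not optimized the constants.

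**Algorithm 2: SCOP.** The inputs are $n$ and $\delta$. Each of Steps 1–5 reads a fresh block. If $m<5L$, or if $q=0$ in Step 1, return any unit vector.

1. Let $q$ be the $\lceil4L\rceil$-th largest value of $\rho_t$.
2. Set $\tau=q\sqrt{1+\mathrm{Probe}(q)/L}$.
3. Run $R$ independent copies of Flow with $y(\rho)=\min\{\rho/\tau,1\}$. Keep the returned directions.
4. Among them, let $w$ maximize $\frac1m\sum_tw^*A_t^\tau w$. Let $\hat\lambda$ be this maximum plus $1500\,\tau L/m$.
5. With $z_0=w$ and $\eta=1/(10^4\tau L)$, compute
$$z_t=z_{t-1}+\eta(A_t^\tau-\hat\lambda I)z_{t-1},\qquad \bar z=\frac2m\sum_{t=m/2+1}^mz_t.$$
6. Return $\hat w$, the normalization of the longer of $\operatorname{Re}\bar z$ and $\operatorname{Im}\bar z$.

The method stores $O(R)$ vectors and $O(L)$ scalars. Its memory and its time per sample are therefore $O(d\ell)$. The following guarantees are proved in Appendix B.

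**Theorem 1.** *Under Assumption 1, for every $n$ and $\delta$, Algorithm 2 ensures with probability at least $1-\delta$ that*
$$\mathrm{Res}(\hat w)\lesssim\sqrt{\frac{WL}{n}}+\frac{QL}{n}.$$

**Remark 1.** A quantile replaces the almost sure bound in (1). For bounded data $Q\le M$. In general, Markov's inequality gives $Q\le(n\,\mathbb E\rho^a/L)^{1/a}$. So the second term is of lower order as soon as $\mathbb E\rho^a<\infty$ for some $a>2$.

**Remark 2.** The input $n$ is inessential. One can restart on segments of doubling length and report the result of the last completed segment. At any fixed time, this changes the bound by a constant factor.

For bounded data, the factor $\log d$ disappears from the leading term.

**Theorem 2.** *Suppose $\rho\le M$ almost surely, with $M$ unknown. There is an absolute constant $c>0$ such that, with probability at least $1-\delta$, Algorithm 2 ensures simultaneously for all $\gamma>0$ that*
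$$\|P_\gamma\hat w\|\lesssim\frac1\gamma\left(\sqrt{\frac{V\ell}{n}}+\frac{ML}{n}\right)+e^{-c\gamma/\varepsilon}.$$

Together, the two theorems give the benchmark (1) with the centered variance.

**Corollary 1.** *If $\rho\le M$ almost surely, then $\mathrm{Res}(\hat w)\lesssim\sqrt{VL/n}+ML/n$ with probability at least $1-\delta$.*

## 5 Parameter-Free PCA under Heavy Tails

When only a fourth moment exists, the term $QL/n$ can dominate. This happens when the long samples point in many different directions, so that they inflate $q$ but contribute little to $W$.

We then search for a smaller admissible scale. Following the self-bounding technique of Zhao et al. (2026), we end the grid at a computable point beyond which the target bound cannot improve. Here the trace inequality $\mathbb E\rho^2\le dW$ shows that $O(\log d)$ levels suffice for every distribution.

**Algorithm 3: SCOP-H.** Run Algorithm 2, with the following inserted after Step 2.

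1. Set $J=\lceil\log_2\sqrt{3d}\,\rceil$ and $\kappa_j=2^{-j}\tau$ for $0\le j\le J$.
2. On one fresh block, compute $\mathrm{Probe}(\kappa_j)$ for all $1\le j\le J$.
3. Replace $\tau$ by $\kappa_{j-1}$, where $j$ is the first index with $\mathrm{Probe}(\kappa_j)>2L$. If there is none, replace it by $\kappa_J$.

**Theorem 3.** *Under Assumption 1, for every $n$ and $\delta$, Algorithm 3 ensures with probability at least $1-\delta$ that*
$$\mathrm{Res}(\hat w)\lesssim\sqrt{WL/n}.$$
*Its memory and its time per sample are $O(d\ell\log d)$.*

The proof is in Appendix C.

### 5.1 Discussions of Our Results

**Optimality.** A standard Fano argument shows that, at constant confidence, the rate $\sqrt{W\log d/n}$ cannot be improved. This holds even with unlimited memory and known parameters.

**Proposition 1.** *Let $d\ge16$ and $n\ge d\log d$. There are $d$ distributions on the unit sphere, all with the same $\Delta$, $V$ and $W$, with the following property. For every estimator, under one of them, $\mathrm{Res}(\hat w)\ge\frac14\sqrt{W\log d/n}$ with probability at least $1/2$.*

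**Comparison with Offline Methods.** Minsker (2018) attains the rate of Theorem 3 by estimating the whole matrix. That estimator uses $d^2$ memory and is given either the variance parameter or crude bounds on it.

**Comparison with Tuned Streaming Methods.** Our guarantees need no tuning, and one output serves every $\gamma$. On the other hand, Jain et al. (2016), Huang et al. (2021) and Gu et al. (2026) allow general matrix-valued samples, and Huang et al. treat several components. Our results concern vector samples and the top component.

## 6 Conclusion

We showed that streaming PCA can match the matrix Bernstein guarantee in linear memory without any information about the distribution. Two questions remain. The first is whether Theorem 3 holds with $O(d)$ memory. The second is whether the same calibration gives the batch rate for $k$ components with $O(dk)$ memory.

## References

- Allen-Zhu, Z. and Li, Y. First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. *FOCS*, 2017.
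- Buzaglo, G., Garber, D., Hazan, E., and Shamir, O. Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.
- Davis, C. and Kahan, W. M. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 1970.
- Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- Gu, A., Kumar, S., Tian, K., and Yang, C. Gap-free streaming PCA beyond rank-one updates: near-optimal rates and applications to differential privacy. arXiv:2609.26508, 2026.
- Henriksen, A. and Ward, R. AdaOja: adaptive learning rates for streaming PCA. arXiv preprint, 2019.
- Huang, D., Niles-Weed, J., and Ward, R. Streaming k-PCA: efficient guarantees for Oja's algorithm, beyond rank-one updates. *COLT*, 2021.
- Jain, P., Jin, C., Kakade, S. M., Netrapalli, P., and Sidford, A. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*, 2016.
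- Ke, Y., Minsker, S., Ren, Z., Sun, Q., and Zhou, W.-X. User-friendly covariance estimation for heavy-tailed distributions. *Statist. Sci.*, 2019.
- Minsker, S. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Ann. Statist.*, 2018.
- Oja, E. Simplified neuron model as a principal component analyzer. *J. Math. Biol.*, 1982.
- Pham, T., Rinaldo, A., and Sarkar, P. Streaming PCA: averaging from a geometric perspective. arXiv:2609.23332, 2026.
- Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- Polyak, B. T. and Juditsky, A. B. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.
- Price, E. and Xun, Z. Spectral guarantees for adversarial streaming PCA. *FOCS*, 2024.
- Shamir, O. Convergence of stochastic gradient descent for PCA. *ICML*, 2016.
- Sutter, D., Berta, M., and Tomamichel, M. Multivariate trace inequalities. *Commun. Math. Phys.*, 2017.
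- Tripuraneni, N., Flammarion, N., Bach, F., and Jordan, M. I. Averaging stochastic gradient descent on Riemannian manifolds. *COLT*, 2018.
- Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Zhao, Y., Yan, Y.-H., Attia, A., Koren, T., Zhang, L., and Zhao, P. Towards fully parameter-free stochastic optimization: grid search with self-bounding analysis. arXiv:2604.16888, 2026.

## Appendix A. Omitted Details for Section 3

Throughout the appendices we use $3\le\ell\le L$, $2^{-R}\le e^{-\ell}$ and $R\le e^\ell$.

### A.1 Proof of Lemma 1

The matrix $\Sigma-\Sigma_\tau=\mathbb E[(\rho-\tau)_+\Pi]$ is positive semidefinite. For a unit vector $v$, the Cauchy–Schwarz inequality gives
$$\mathbb E[\rho\,\mathbf 1_{\rho>\tau}\,v^\top\Pi v]\le\big(\mathbb E[\rho^2v^\top\Pi v]\big)^{1/2}\big(\mathbb E[\mathbf 1_{\rho>\tau}\,v^\top\Pi v]\big)^{1/2}\le\sqrt{W\phi(\tau)}.\qquad\square$$

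### A.2 Proof of Lemma 2

Since $\Pi_t$ is a projector, $u_t=e^{(1+i\theta)Y_t}u_{t-1}$. The matrix $e^{i\theta Y_t}$ is unitary, so $\|u_t\|^2=u_{t-1}^*e^{2Y_t}u_{t-1}$. In particular, $0\le G\le m$.

**Upper Bound on the Growth.** On $[0,1]$ we have $e^{2y}\le1+2y+5y^2$. Conditionally on the seed and the past,
$$\mathbb E_{t-1}\|u_t\|^2\le\|u_{t-1}\|^2\exp(2w_{t-1}^*Hw_{t-1}+5\omega).$$
Hence $X=\exp\big(2(G+D-mh)-5m\omega\big)$ has $\mathbb EX\le1$. Since $D\ge0$, Markov's inequality proves (a).

By Fubini's theorem and Markov's inequality, $\mathbb E_{\rm s}X\le e^L$ with probability at least $1-e^{-L}$ over the data. With $U=mh+\frac52m\omega+\frac L2$, this reads $\mathbb E_{\rm s}e^{2(G+D-U)}\le1$. Jensen's inequality and the bound $a_+\le e^{2a}/2$ then give
$$\mathbb E_{\rm s}(G+D)\le U,\qquad \mathbb E_{\rm s}(G-U)_+\le\tfrac12.\tag{2}$$

**Lower Bound on the Growth.** Let $B=e^{(1+i\theta)Y_m}\cdots e^{(1+i\theta)Y_1}$, and let $a$ be a top right singular vector of $B$. Then
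$$\|Bu_0\|\ge d^{-1/2}\|B\|_F\,|a^*u_0|.$$
Given the data and $\theta$, the variable $|a^*u_0|^2$ has law $\mathrm{Beta}(1,d-1)$. Its expected logarithm is $-\sum_{j<d}1/j\ge-1-\log d$. By Lemma 7,
$$\mathbb E_{\rm s}G\ge\log\big\|e^{\sum_tY_t}\big\|_F-\log d-\tfrac12\ge\Big\|\sum_tY_t\Big\|-L+\tfrac12.$$

Let $v$ be a top unit eigenvector of $H$, and put $Z=v^\top Yv\ge0$. Then $\mathbb EZ=h$ and $\mathbb EZ^2\le\omega$, so $\mathbb Ee^{-Z}\le e^{-h+\omega/2}$. Thus, with probability at least $1-e^{-L}$,
$$\Big\|\sum_tY_t\Big\|\ge\sum_tv^\top Y_tv\ge mh-\tfrac12m\omega-L.$$

**Conclusion.** On both events, $U-\mathbb E_{\rm s}G\le3m\omega+\frac52L-\frac12$. By (2),
$$\mathbb E_{\rm s}D\le U-\mathbb E_{\rm s}G,\qquad \mathbb E_{\rm s}(mh-G)_+\le\mathbb E_{\rm s}(U-G)_+\le U-\mathbb E_{\rm s}G+\tfrac12.$$
Both bounds are at most $3(m\omega+L)$. $\square$

### A.3 Proof of Lemma 3

Here $h=\phi(\kappa)/12$. Also $Y^2\preceq Y/12$, so $\omega\le h/12$. By Lemma 2(a), every copy has $G\le2mh+L$, except with probability $Re^{-2L}\le e^{-L}$.

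Now fix data satisfying Lemma 2(b). By Markov's inequality, each copy independently satisfies
$$G\ge mh-6(m\omega+L)\ge mh/2-6L$$
with probability at least $1/2$. So the lower bound fails with probability at most $2e^{-L}+2^{-R}\le3e^{-\ell}$. $\square$

## Appendix B. Omitted Details for Section 4

Each step reads a fresh block, so we analyze it conditionally on the earlier steps. We write
$$r=\tau L/m,\qquad \lambda_\tau=\|\Sigma_\tau\|,\qquad \beta=\|\Sigma-\Sigma_\tau\|,\qquad S=\hat\lambda I-\Sigma_\tau.$$
We also put $Q_m=\inf\{\kappa\ge0:\Pr[\rho>\kappa]\le L/m\}$, so that $Q_m\le Q$.

### B.1 Proof of Theorem 1

Every unit vector has residual at most $\lambda_1\le\sqrt W$. This settles the case $m<5L$, where $n\lesssim L$. Otherwise $m\ge n/12$, and we work on the events of Lemmas 4–6 below. Their total failure probability is at most $17e^{-\ell}\le\delta$.

**Case of $q=0$.** By Cauchy–Schwarz and Lemma 4,
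$$\mathrm{Res}(\hat w)\le\lambda_1\le\sqrt{W\Pr[\rho>0]}\lesssim\sqrt{WL/n}.$$

**Case of $q>0$.** By Lemma 4, the scale $\tau$ is admissible and $r\lesssim\varepsilon$. Lemma 1 gives $\beta\lesssim\sqrt{WL/n}$, and Lemma 6 gives $\|S\hat w\|\lesssim r$. Since $|\lambda_1-\lambda_\tau|\le\beta$, Lemma 5 gives $\|(\lambda_1I-\Sigma)-S\|\le2\beta+2000r$. Therefore
$$\mathrm{Res}(\hat w)\lesssim r+\sqrt{WL/n},\tag{3}$$
which proves the theorem. $\square$

Note that (3) uses nothing about $\tau$ except its admissibility.

**Lemma 4 (Calibration).** *With probability at least $1-6e^{-\ell}$, we have $\Pr[\rho>q]\le20L/m$, where $\rho$ is a fresh sample. On the same event, if $q>0$, then $\tau\ge q$, the scale $\tau$ is admissible, and*
$$\tau^2\le2Q_m^2+\frac{Wm}{6L}.$$

*Proof.* Let $k=\lceil4L\rceil\le5L$. The number of samples with $\rho_t>Q_m$ is binomial with mean at most $L$. It reaches $k$ with probability at most $(eL/k)^k\le e^{-L}$. Otherwise $q\le Q_m$.

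Let $\kappa'=\inf\{\kappa\ge0:\Pr[\rho>\kappa]\le4k/m\}$. If $\kappa'=0$, then $q\ge\kappa'$. If $\kappa'>0$, the number of samples with $\rho_t\ge\kappa'$ has mean at least $4k$. By Chernoff's bound it is below $k$ with probability at most $e^{-k}$, and otherwise $q\ge\kappa'$. When $q\ge\kappa'$, we have $\Pr[\rho>q]\le4k/m\le20L/m$.

Now let $q>0$, and let $g=\mathrm{Probe}(q)\ge0$ satisfy Lemma 3. Pointwise,
$$\min\{\rho/\tau,1\}^2\le(q/\tau)^2\min\{\rho/q,1\}^2+\mathbf 1_{\rho>q}.$$
It follows that
$$\phi(\tau)\le\frac{24(g+6L)}{m(1+g/L)}+\frac{20L}m\le\frac{164L}m.$$
Finally, $\tau^2\le q^2\big(2+m\phi(q)/(6L)\big)$ and $q^2\phi(q)\le W$. $\square$

**Lemma 5 (Search).** *If $\tau$ is admissible, then with probability at least $1-5e^{-\ell}$,*
$$\lambda_\tau\le\hat\lambda\le\lambda_\tau+2000r,\qquad w^*Sw\le2000r.\tag{4}$$

*Proof.* In Step 3 we have $H=\Sigma_\tau/\tau$ and $m\omega=m\phi(\tau)\le200L$. Fix data satisfying Lemma 2(b). For each returned direction $a$, the nonnegative deficit $\lambda_\tau-a^*\Sigma_\tau a$ has expectation $\tau\,\mathbb E_{\rm s}D/m\le603r$. The copies are independent given the data. Hence some candidate has deficit at most $1206r$, except with total probability $2e^{-L}+2^{-R}$.

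For a fixed candidate $a$, the variable $Z=a^*A^\tau a/\tau$ lies in $[0,1]$ and has $\mathbb EZ^2\le\omega$. So $\mathbb Ee^{\pm(Z-\mathbb EZ)}\le e^\omega$. Except with probability $2Re^{-2L}\le2e^{-\ell}$, every score in Step 4 is therefore within $\tau(m\omega+2L)/m\le202r$ of its mean.

The largest score then lies in $[\lambda_\tau-1408r,\ \lambda_\tau+202r]$ and exceeds $w^*\Sigma_\tau w$ by at most $202r$. Adding $1500r$ gives (4). $\square$

**Lemma 6 (Polishing).** *Suppose $\tau$ is admissible and (4) holds. Let $N_t=A_t^\tau-\Sigma_\tau$, $\sigma^2=\|\mathbb EN_t^2\|$ and $b=\operatorname{ess\,sup}\|N_t\|$. Put $T=I-\eta S$ and $F=\frac2m\sum_{t=m/2+1}^mT^t$. With probability at least $1-6e^{-\ell}$:*

*(a) $\bar z=Fw+\zeta$, where $\|S\zeta\|\le\nu:=8\sigma\sqrt{\ell/m}+4b\ell/m$.*

*(b) $\|B\hat w\|\le2\|B\bar z\|$ for every real matrix $B$.*

*(c) $\|S\hat w\|\lesssim r$.*

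*Proof.* We have $b\le\tau$, $\sigma^2\le\tau^2\phi(\tau)\le200\tau^2L/m$ and $\eta mr=10^{-4}$. Consequently
$$\eta\sigma\sqrt{m\ell}\le0.0015,\qquad \eta b\ell\le10^{-4},\qquad \nu\lesssim r.\tag{5}$$
By (4) and $m\ge5L$, we have $0\preceq S\preceq401\tau I$, so $\frac12I\preceq T\preceq I$. The recursion is $z_t=(T+\eta N_t)z_{t-1}$, and its iterates never vanish.

**Bounded Iterates.** With $a=z_{t-1}/\|z_{t-1}\|$, we have $\|z_t\|^2\le(1+\xi_t)\|z_{t-1}\|^2$, where
$$\xi_t=2\eta\operatorname{Re}\big((Ta)^*N_ta\big)+\eta^2\|N_ta\|^2.$$
Here $|\xi_t|\le3\eta\|N_ta\|$ and $\mathbb E_{t-1}\xi_t\le\eta^2\sigma^2$. The centered increments are bounded by $6\eta b$, and their total conditional variance is at most $9\eta^2\sigma^2m$. By Lemma 8 and (5), except with probability $2e^{-\ell}$, every partial sum of the $\xi_t$ is at most
$$m\eta^2\sigma^2+6\eta\sigma\sqrt{m\ell}+6\eta b\ell\le1.$$
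On this event $\|z_t\|\le2$ for all $t\le m$.

**Averaged Noise.** Unrolling the recursion gives $\bar z=Fw+\zeta$ with
$$\zeta=\eta\sum_{s=1}^mK_sN_sz_{s-1},\qquad K_s=\frac2m\sum_{t=\max\{s,\,m/2+1\}}^mT^{t-s}.$$
The matrices $K_s$ are deterministic, and $\|K_s\|\le1$. Since $\eta S=I-T$, the sums telescope after multiplication by $\eta S$. This gives
$$\|\eta SK_s\|\le2/m,\qquad \|\eta SF\|\le2/m.$$
In the formula for $\zeta$, replace $z_{s-1}$ by $z_{s-1}\mathbf 1_{\|z_{s-1}\|\le2}$. This changes nothing on the previous event. Both $\zeta$ and $S\zeta$ are now sums of bounded martingale differences. Two applications of Lemma 8 show that, except with probability $4e^{-\ell}$,
$$\|\zeta\|\le4\eta\sigma\sqrt{m\ell}+2\eta b\ell\le0.01,\qquad \|S\zeta\|\le\nu.$$
This proves (a).

**Normalization.** For $t\le m$, Bernoulli's inequality gives $T^t\succeq I-\eta mS$. By (4), $w^*Fw\ge0.8$, and so $\|\bar z\|\ge0.79$. The longer of $\operatorname{Re}\bar z$ and $\operatorname{Im}\bar z$ thus has norm at least $1/2$. For real $B$ we have $\|B\bar z\|^2=\|B\operatorname{Re}\bar z\|^2+\|B\operatorname{Im}\bar z\|^2$, which proves (b). Finally, $\|S\bar z\|\le2/(\eta m)+\nu\lesssim r$, which proves (c). $\square$

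### B.2 Proof of Theorem 2

We work on the event from the proof of Theorem 1. We may assume $\gamma\le\lambda_1$, since otherwise $P_\gamma=0$. If $m<5L$ or $q=0$, then $\lambda_1\le M\Pr[\rho>0]\lesssim ML/n$, and the claim is trivial.

Otherwise $\Pr[\rho>\tau]\le20L/m$ by Lemma 4, so $\beta\le20ML/m$. Write $A^\tau=\alpha xx^\top$, where $\alpha\in[0,1]$ and $\alpha=1$ unless $\rho>\tau$. Then
$$A^\tau-\Sigma=\alpha(xx^\top-\Sigma)-(1-\alpha)\Sigma.$$
For every unit vector $a$, it follows that
$$\mathbb E\|N_ta\|^2\le\mathbb E\|(A^\tau-\Sigma)a\|^2\le2V+40\lambda_1^2L/m.$$
Since $b\le M$ and $\lambda_1\le M$, we obtain
$$\nu+\beta\lesssim\sqrt{V\ell/n}+ML/n.\tag{6}$$

If $\gamma\le4\beta$, the claim follows from (6) and $\|P_\gamma\hat w\|\le1$. So let $\gamma>4\beta$. Let $P'$ be the spectral projector of $\Sigma_\tau$ for the eigenvalues at most $\lambda_1-\gamma/2$. It commutes with $S$. Since $\hat\lambda\ge\lambda_1-\beta$, the eigenvalues of $S$ on its range are at least $\gamma/4$. By Lemma 6(a),
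$$\|P'\bar z\|\le e^{-\eta m\gamma/8}+4\nu/\gamma.$$
Lemma 9 gives $\|P_\gamma(I-P')\|\le2\beta/\gamma$. With Lemma 6(b), we conclude that
$$\|P_\gamma\hat w\|\le2e^{-\eta m\gamma/8}+(8\nu+2\beta)/\gamma.$$
The theorem follows from (6), because $\eta m=10^{-4}/r$ and $r\lesssim\varepsilon$. $\square$

### B.3 Proof of Corollary 1

**Case of $V\ge\lambda_1^2/4$.** Then $W\le5V$ and $Q\le M$, so Theorem 1 gives the claim.

**Case of $V<\lambda_1^2/4$.** Let $a_1,a_2$ be the coordinates of $x$ along the first two eigenvectors of $\Sigma$. The variables $a_1^2-\lambda_1$, $a_2^2-\lambda_2$ and $a_1a_2$ are entries of $xx^\top-\Sigma$ in the eigenbasis. Each therefore has second moment at most $V$, and
$$\lambda_1\lambda_2=\mathbb E[a_1^2a_2^2]-\operatorname{Cov}(a_1^2,a_2^2)\le2V.$$
Hence $\Delta\ge\lambda_1/2$, which gives $W\le2M\Delta$ and $\mathrm{Res}(\hat w)\le2\Delta\|P_\Delta\hat w\|$. Now apply Theorem 2 with $\gamma=\Delta$, and note that
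$$e^{-c\Delta/\varepsilon}\lesssim\min\{1,\varepsilon/\Delta\}^2\lesssim\frac{WL}{n\Delta^2}+\frac{ML}{n\Delta}\lesssim\frac{ML}{n\Delta}.\qquad\square$$

## Appendix C. Omitted Details for Section 5

### C.1 Proof of Theorem 3

The cases $m<5L$ and $q=0$ are handled as in Theorem 1. Otherwise, condition on the event of Lemma 4, so that $\kappa_0$ is admissible. Let $\tau_\star=\sqrt{Wm/L}$.

**Range of the Grid.** We have $\mathbb E\rho^2=\operatorname{tr}\mathbb E[\rho^2\Pi]\le dW$. Markov's inequality then gives $Q_m^2\le d\tau_\star^2$. By Lemma 4, $\kappa_0^2\le3d\tau_\star^2$, and so $\kappa_J\le\tau_\star$.

**Size of the Selected Scale.** If $\kappa_j\ge\tau_\star$, then $m\phi(\kappa_j)\le L$. By Lemma 3, all such levels have $\mathrm{Probe}(\kappa_j)\le2L$, except with probability $Je^{-L}\le e^{-\ell}$. Here we used $J\le d$. The selected scale is then either $\kappa_J$ or twice a level below $\tau_\star$. In both cases $\tau\le2\tau_\star$.

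**Admissibility of the Selected Scale.** If every level is admissible, there is nothing to prove. Otherwise let $j\ge1$ be the first index for which $\kappa_j$ is inadmissible. This index does not depend on the fresh block. By Lemma 3, except with probability $3e^{-\ell}$,
$$\mathrm{Probe}(\kappa_j)\ge200L/24-6L>2L.$$
The selected level then has index less than $j$, so it is admissible.

Lemmas 5 and 6 now apply, and (3) holds with $r\le2\sqrt{WL/m}$. The total failure probability is at most $21e^{-\ell}\le\delta$. The inserted step runs $JR$ copies of Flow, which gives the stated costs. $\square$

### C.2 Proof of Proposition 1

Let $\mu_0$ be uniform on the basis vectors $e_1,\dots,e_d$. Put $\alpha=\sqrt{\log d/(4nd)}\le1/d$, and let $\mu_j=(1-\alpha)\mu_0+\alpha\delta_{e_j}$ for $1\le j\le d$. Under $\mu_j$,
$$\Sigma=\frac{1-\alpha}dI+\alpha e_je_j^\top,\qquad W=\lambda_1\le\frac2d,\qquad \mathrm{Res}(w)=\alpha\sqrt{1-w_j^2}.$$
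Moreover,
$$n\,\mathrm{KL}(\mu_j\|\mu_0)\le n\chi^2(\mu_j\|\mu_0)\le n\alpha^2d=\tfrac14\log d.$$
Draw $j$ uniformly. By Fano's inequality, the largest coordinate of $\hat w$ in absolute value has an index other than $j$ with probability at least $\frac34-\frac{\log2}{\log d}\ge\frac12$. In that case $\hat w_j^2\le\frac12$, and so
$$\mathrm{Res}(\hat w)\ge\alpha/\sqrt2\ge\tfrac14\sqrt{W\log d/n}.\qquad\square$$

## Appendix D. Supporting Lemmas

**Lemma 7 (Corollary 3.3 of Sutter et al. (2017), for the Frobenius norm).** *For Hermitian matrices $H_1,\dots,H_m$ and the probability density $p$ of Algorithm 1,*
$$\log\Big\|\exp\Big(\sum_tH_t\Big)\Big\|_F\le\int_{\mathbb R}p(\theta)\log\Big\|\prod_t\exp\big((1+i\theta)H_t\big)\Big\|_F\,d\theta.$$

**Lemma 8 (Bernstein form of Theorem 3.4 of Pinelis (1994)).** *Let $X_1,\dots,X_m$ be martingale differences in a Hilbert space. Suppose that $\|X_t\|\le a$ and $\sum_t\mathbb E_{t-1}\|X_t\|^2\le s^2$ almost surely. Then for all $z>0$,*
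$$\Pr\Big[\max_{k\le m}\Big\|\sum_{t\le k}X_t\Big\|\ge z\Big]\le2\exp\Big(-\frac{z^2}{2s^2+2az/3}\Big).$$
*In particular, the maximum is at most $2s\sqrt\ell+a\ell$ with probability at least $1-2e^{-\ell}$.*

**Lemma 9 (Davis and Kahan, 1970).** *Let $A$ and $A'$ be symmetric, and let $g>0$. Let $P$ be the spectral projector of $A$ for the eigenvalues at most $a$. Let $P''$ be the spectral projector of $A'$ for the eigenvalues greater than $a+g$. Then $\|PP''\|\le\|A-A'\|/g$.*
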